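\documentclass[abstract=on]{scrartcl}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\ord}{ord}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cxx}{\mathbf{x}^{\widehat{\mathrm{II}}}}
\newcommand{\cx}{x^{\widehat{\mathrm{II}}}}

\begin{document}
\title{Zeros and Sampling Sets of the Power-of-two DCT for Vectors with One-block Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
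\maketitle

\begin{abstract}
In this paper we study how many entries of the discrete cosine transform of type II (DCT-II) of a vector $\x\in\RR^N$ with one-block support of length $m\ge3$ can vanish if $N$ is a power of two. We prove that there are at most $2m-4$ such entries, unless the block is symmetric or antisymmetric. The bound is attained whenever $m-2$ is a power of two and $N\ge4(m-2)$.

We also describe which exact samples determine a block of length at most $m\le N/2$ whose position is unknown. Let $\widetilde m$ be $m$ rounded up to a power of two. For the DCT-II it suffices to have any $12\widetilde m$ odd indices and any $6\widetilde m$ indices in each of the two even residue classes modulo $4$, while $m$ and $\lfloor m/2\rfloor$ such indices, respectively, are necessary. For the discrete Fourier transform and $m\ge2$, a set of at least $4m-3$ indices suffices if and only if it contains $m$ even and $m$ odd ones. The proofs count zeros of lacunary polynomials in $2$-adic discs.
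\end{abstract}
\noindent\textbf{Keywords.}\quad discrete cosine transform, discrete Fourier transform, one-block support, uncertainty principle, sampling sets, roots of unity
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 42A38, 94A20, 11R18

\section{Introduction}

Several deterministic algorithms reconstruct a vector with short support from a small part of its discrete Fourier transform (DFT) or its discrete cosine transform (DCT). Plonka and Wannenwetsch \cite{PW} treat the DFT, and Bittens and Plonka \cite{BP1,BP2} treat the DCT-II. These methods choose their own samples. At some point each of them needs a sample that is not zero, and finds one in an arithmetic progression of indices by a Vandermonde argument, see \cite{BP1}, Lemma 4.2, and \cite{BP2}, Lemma 3.2.

It is natural to ask what happens if the samples cannot be chosen, for example because some coefficients have been lost. The DFT of a block of length $m$ has at most $m-1$ zeros, since it is given by a polynomial of degree $m-1$. This argument fails for the DCT. Here, as in \cite{BP1}, one has to transform the block together with its reflection. The degree of the resulting polynomial depends on the position of the block and can be comparable to the vector length $N$. Indeed, two equal entries in the middle of the vector already produce $N/2$ vanishing coefficients.

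For Fourier matrices of prime size all minors are nonzero by Chebotarev's theorem, see \cite{Fr,Tao}, and there are cosine versions of this fact, see \cite{EK,GKK}. For prime power size the sets of rows whose maximal minors are all nonzero were characterized in \cite{ACM,OSW}. They have to be uniformly distributed modulo every divisor of the size. The result closest to our question is due to Beukers and Smyth \cite{BS}. They show that a plane curve whose Newton polygon has area $V$ contains either infinitely many or at most $22V$ points whose coordinates are roots of unity. Applied to (\ref{eq:PP}) below, with $z^{\mu+\nu+1}$ as a second variable and common factors removed, this bounds the number of vanishing DCT-II coefficients by $11(m-1)$ for every $N$, provided that the block is neither symmetric nor antisymmetric. For analogues in more variables, whose constants grow faster than exponentially in the dimension, we refer to \cite{Ma}. We are not aware of a sharp bound for the DCT.
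\medskip

In this paper we obtain the following results for vector lengths $N$ that are powers of two, which is the setting of \cite{BP1,BP2,PW}.
\begin{enumerate}
\item A block of length $m\ge3$ that is neither symmetric nor antisymmetric has at most $2m-4$ vanishing DCT-II coefficients (Theorem \ref{thm:dct}). This is sharp if $m-2$ is a power of two and $N\ge4(m-2)$. As a consequence we characterize the sets of at least $2m-3$ coefficients that determine all vectors supported in a given interval of length $m$ (Theorem \ref{thm:known}).
\item Let the position of the block be unknown and let $2\le m\le N/2$. Then a set of at least $4m-3$ DFT samples determines all blocks of length at most $m$ if and only if it contains $m$ even and $m$ odd indices (Theorem \ref{thm:dft}). For the DCT-II there are three relevant classes of indices instead of two. In each of them $\Omega(m)$ samples are necessary and any $\mathcal O(m)$ samples are sufficient, with explicit constants (Theorem \ref{thm:unknown}). These statements need neither a symmetry condition nor a non-cancellation condition.
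\end{enumerate}
The sharp bounds come from a statement about polynomials. If $A$ and $B$ are linearly independent and $A(0)B(0)\ne0$, then $z^nA(z)-B(z)$ vanishes at no more than $2(\deg A+\deg B)$ roots of unity whose order is a power of two (Theorem \ref{thm:two}). The constant $2$ is optimal, whereas \cite{BS} gives $11$. All our results concern uniqueness for exact data. We make no claim about conditioning.

\subsection{Notation and Problem Statement}

Throughout, $N\ge4$ is a power of two, and $1$ counts as a power of two. For an integer $c\ge0$ we write $\lambda(c)$ for the largest power of two not exceeding $\max\{c,1\}$. Let $\omega_M\coloneqq e^{-2\pi i/M}$, let $U_M$ be the group of $M$th roots of unity, and set $U\coloneqq\bigcup_{j\ge0}U_{2^j}$. The DFT of $\vv\in\CC^M$ and the DCT-II $\cxx$ of $\x\in\RR^N$ have the entries
\[
 \widehat v_k\coloneqq\sum_{l=0}^{M-1}\omega_M^{kl}v_l
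 \qquad\text{and}\qquad
 \cx_k\coloneqq\sqrt{\frac2N}\,\varepsilon_k\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N}
\]
for $0\le k<M$ and $0\le k<N$, respectively. Here, $\varepsilon_0=1/\sqrt2$ and $\varepsilon_k=1$ otherwise. The matrix $\J_N$ reverses the order of the entries of a vector, and $\e_l$ is the $l$th unit vector.

A vector $\x$ has a \emph{one-block support of length $m$} if it vanishes outside a cyclic interval $\{\mu,(\mu+1)\bmod N,\dots,\nu\}$ of $m$ indices and $x_\mu x_\nu\ne0$. As in \cite{BP1}, the interval may wrap around the boundary. If there are several such intervals, any of them may be used. We call $\mathbf p\coloneqq(x_{(\mu+l)\bmod N})_{l=0}^{m-1}$ the \emph{block} of $\x$. It is \emph{symmetric} if $\J_m\mathbf p=\mathbf p$ and \emph{antisymmetric} if $\J_m\mathbf p=-\mathbf p$. The class of vectors with one-block support of length at most $m$ includes the zero vector.

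A set $\Lambda\subset\{0,\dots,N-1\}$ is a \emph{sampling set} of a transform for a class of vectors if no two different vectors of the class have transforms that agree on $\Lambda$. Our aim is to bound the number of zeros of $\cxx$ independently of $N$ and $\mu$, and to recognize sampling sets by counting their elements in a few residue classes.

\subsection{Outline of the Paper}

In Section \ref{sec:poly} we translate the problem into one about roots of unity and deal with symmetric and antisymmetric blocks. Section \ref{sec:tools} provides the $2$-adic tools. In Section \ref{sec:zeros} we bound the number of zeros, first for two blocks and then for several blocks. These bounds are applied to the DFT and the DCT in Section \ref{sec:sampling}.

\section{DCT-II via Polynomials}\label{sec:poly}

For $\x\in\RR^N$ let $\y\coloneqq(\x^T,(\J_N\x)^T)^T\in\RR^{2N}$ be the reflected vector from \cite{BP1}, and define
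\[
 Y(z)\coloneqq\sum_{l=0}^{N-1}x_l\left(z^l+z^{-1-l}\right),\qquad
 f_\x(\theta)\coloneqq\sum_{l=0}^{N-1}x_l\cos\left(\left(l+\tfrac12\right)\theta\right).
\]
Then $\cx_k$ is a positive multiple of $f_\x(k\pi/N)$. Replacing $\x$ by $\J_N\x$ multiplies $\cx_k$ by $(-1)^k$. The first lemma restates the usual relation between the DCT-II and the DFT, see \cite{BP1}, Lemma 2.1.

\begin{lem}\label{lem:zeros}
We have $\widehat y_k=Y(\omega_{2N}^k)$. The zeros of $\widehat\y$ lie at the index $N$ and at the indices $k$ and $(2N-k)\bmod 2N$ with $\cx_k=0$. Hence, if $\cxx$ has $K$ zeros, then $Y$ has $2K$ zeros in $U_{2N}$ if $\cx_0=0$, and $2K+1$ otherwise.
\end{lem}
\begin{proof}
The first claim is the definition of $\y$. The others follow from $Y(e^{-i\theta})=2e^{i\theta/2}f_\x(\theta)$ and $f_\x(2\pi-\theta)=-f_\x(\theta)$.
\end{proof}

Suppose that $\x$ has the support interval $\{\mu,\dots,\nu\}$ of length $m$ with $\mu\le\nu$. With $P(z)\coloneqq\sum_{l=0}^{m-1}x_{\mu+l}z^l$ and $P^*(z)\coloneqq z^{m-1}P(1/z)$ we obtain
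\begin{equation}\label{eq:PP}
 z^{\nu+1}Y(z)=z^{\mu+\nu+1}P(z)+P^*(z).
\end{equation}
The polynomials $P$ and $P^*$ are linearly dependent if and only if $P^*=\pm P$, i.e., if and only if the block is symmetric or antisymmetric. For even length these blocks behave as follows.

\begin{lem}\label{lem:sym}
Let $c,h$ be integers with $1\le h\le\min\{c,N-c\}$, and let $\Lambda\subset\{0,\dots,N-1\}$. Consider the vectors $\x$ supported in $\{c-h,\dots,c+h-1\}$ with $x_{c+j}=x_{c-1-j}$ for $0\le j<h$. There is such a vector $\x\ne\mathbf 0$ whose DCT-II vanishes on $\Lambda$ if and only if fewer than $h$ indices $k\in\Lambda$ satisfy $\cos(ck\pi/N)\ne0$. For $x_{c+j}=-x_{c-1-j}$ the same holds with the sine instead of the cosine.
\end{lem}
\begin{proof}
In the two cases $f_\x(\theta)$ is equal to
\[
 2\cos(c\theta)\sum_{j=0}^{h-1}x_{c+j}\cos\left(\left(j+\tfrac12\right)\theta\right)
 \quad\text{and}\quad
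 -2\sin(c\theta)\sum_{j=0}^{h-1}x_{c+j}\sin\left(\left(j+\tfrac12\right)\theta\right).
\]
The sums have the form $\cos(\theta/2)R(\cos\theta)$ and $\sin(\theta/2)R(\cos\theta)$, where $R$ runs through all real polynomials of degree less than $h$. At the points $\theta=k\pi/N$, $0\le k<N$, the values $\cos\theta$ are distinct and $\cos(\theta/2)\ne0$. The factor $\sin(\theta/2)$ only vanishes for $k=0$, where $\sin(c\theta)$ vanishes as well. The claim follows, since a nonzero $R$ with prescribed distinct zeros exists if and only if there are fewer than $h$ of them.
\end{proof}

\section{2-adic Properties of Polynomials}\label{sec:tools}

Modulo $2$, all elements of $U$ are equal to $1$, so distinct zeros merge into one multiple zero. This idea is taken from the proofs of Chebotarev's theorem, see \cite{Fr,Tao}. We have to apply it in a chain of smaller and smaller discs. Zeros of lacunary polynomials in $p$-adic discs were also counted by Lenstra \cite{Le}. For the standard facts used below we refer to \cite{Ro}.

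As a field, $\CC$ is isomorphic to an algebraic closure of $\mathbb Q_2$. We can therefore fix an ultrametric absolute value $|\cdot|_2$ on $\CC$ with $|2|_2=1/2$. Its residue field $\KK$ is algebraically closed and has characteristic $2$. For a power of two $M$ set $\rho_M\coloneqq2^{-2/M}$. If $M\ge2$, the $M/2$ numbers $1-\zeta$ with $\zeta$ of order $M$ divide each other in $\ZZ[\omega_M]$ and have the product $2$. Thus,
\begin{equation}\label{eq:rho}
 |\zeta-1|_2=\rho_M\quad\text{if $\zeta$ has order $M\ge2$},\qquad |\zeta-1|_2\le\rho_M\quad\forall\,\zeta\in U_M.
\end{equation}
For a complex polynomial $F$ let $\|F\|$ be the largest value of $|\cdot|_2$ on its coefficients. This norm is ultrametric and multiplicative. If $\|F\|\le1$, we write $\overline F$ for the reduced polynomial over $\KK$. The multiplicity of a zero at $\tau$ is denoted by $\ord_\tau$.

\begin{lem}\label{lem:count}
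Let $\|F\|=1$. Counted with multiplicity, $F$ has $\deg\overline F$ zeros $\xi$ with $|\xi|_2\le1$, and $\ord_\tau\overline F$ of them have the residue $\tau\in\KK$.
\end{lem}
\begin{proof}
Write $F(T)=\gamma\prod_{|\xi|_2\le1}(T-\xi)\prod_{|\xi|_2>1}(1-T/\xi)$. All linear factors have norm $1$, so $|\gamma|_2=1$. Reducing this identity yields the claim.
\end{proof}

The next lemma is a variant of the Mason--Stothers inequality \cite{Mas,St}, with the usual proof.

\begin{lem}\label{lem:abc}
Let $f,g\in\KK[T]$ be linearly independent, and let $q$ be the largest power of two such that $f/g$ is a $q$th power in $\KK(T)$. Then $q\le\max\{\deg f,\deg g\}$ and
\[
 \ord_0f+\ord_1g\le\deg f+\deg(f-g)+q.
\]
\end{lem}
\begin{proof}
We can write $f=hf_1^q$ and $g=hg_1^q$ with polynomials $h,f_1,g_1$, where $f_1$ and $g_1$ are coprime and not both constant. This gives the bound on $q$. Let
\[
 W\coloneqq f_1'g_1-f_1g_1'=f_1'(g_1-f_1)-f_1(g_1-f_1)'.
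\]
If $W=0$, coprimality forces $f_1'=g_1'=0$. Then $f_1$ and $g_1$ are squares, which contradicts the choice of $q$. Hence $W\ne0$, and
\[
 (\ord_0f_1-1)+(\ord_1g_1-1)\le\deg W\le\deg f_1+\deg(f_1-g_1)-1.
\]
We multiply by $q$, add $\ord_0h+\ord_1h\le\deg h$, and use that $f-g=h(f_1-g_1)^q$.
\end{proof}

For $F(z)=\sum_jF_j(z-1)^j$ and $0<R\le1$ we also need the norm $\|F\|_R\coloneqq\max_j|F_j|_2R^j$. It is ultrametric, multiplicative and nondecreasing in $R$. If $R=|\delta|_2$, it is the norm $\|\cdot\|$ of the polynomial $F(1+\delta T)$.

\begin{lem}\label{lem:interp}
Let $M\ge s\ge2$ be powers of two and $R\coloneqq\rho_M^{s-1}$. For distinct $n_1,\dots,n_s\in\{0,\dots,M-1\}$ set $u_i\coloneqq\omega_M^{n_i}$ and $n_i'\coloneqq n_i\bmod(M/s)$. Then there are polynomials $G_0,\dots,G_{s-1}$ with $\|G_j\|_R\le1$ and
\[
 z^{n_i'}=\sum_{j=0}^{s-1}G_j(z)u_i^j,\qquad i\in\{1,\dots,s\}.
\]
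\end{lem}
\begin{proof}
1. We first show for $i\ne l$ that
\begin{equation}\label{eq:hoelder}
 \big\|z^{n_i'}-z^{n_l'}\big\|_R\le|u_i-u_l|_2^{s-1}.
\end{equation}
Let $Q$ be the largest power of two dividing $n_i-n_l$. By (\ref{eq:rho}) the right-hand side is $R^Q$. If $Q\ge M/s$, the left-hand side is zero. Otherwise $Q\le M/(2s)$, and $z^Q-1$ divides $z^{n_i'}-z^{n_l'}$ in $\ZZ[z]$. As $z^Q-1\equiv(z-1)^Q\pmod2$, the left-hand side is at most $\max\{R^Q,1/2\}$. This proves (\ref{eq:hoelder}), because $R^Q\ge\rho_M^{M/2}=1/2$.

2. For a set $I$ of $j+1$ indices let $\Delta_I\in\CC[z]$ be the divided difference of the data $z^{n_i'}$ at the nodes $u_i$, $i\in I$. Let $d_I\le1$ be the diameter of these nodes with respect to $|\cdot|_2$. We claim that $\|\Delta_I\|_R\le d_I^{s-1-j}$ for $1\le j\le s-1$. For $j=1$ this is (\ref{eq:hoelder}). For $j\ge2$ choose $i,l\in I$ with $|u_i-u_l|_2=d_I$. Then
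\[
 \Delta_I=\frac{\Delta_{I\setminus\{l\}}-\Delta_{I\setminus\{i\}}}{u_i-u_l},
\]
and by induction the numerator has norm at most $d_I^{s-j}$. Consequently, all divided differences, including those with $j=0$, have norm at most $1$. Since $|u_i|_2=1$, Newton's formula shows that the same is true for the coefficients $G_j$ of the interpolation polynomial.
\end{proof}

\section{Zeros of Polynomials with Block Support}\label{sec:zeros}

The reflected vector $\y$ consists of two blocks, and the difference of two such vectors consists of four. We treat these situations separately. For two blocks we bound the total number of zeros. For several blocks we bound the number of zeros in one residue class.

\subsection{Two Blocks}

We begin with the case that the exponent separating the blocks is divisible by a large power of two.

\begin{lem}\label{lem:descent}
Let $A,B\in\CC[z]$ be linearly independent and of degree at most $c$. Let $\alpha$ be the number of zeros $\xi$ of $A$ with $|\xi|_2=1$, counted with multiplicity. Suppose that the largest power of two $Q$ dividing the integer $n\ge1$ satisfies $Q>c$. Then $\Phi\coloneqq z^nA-B$ vanishes at no more than $c+\lambda(c)+\alpha$ points of $U$.
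\end{lem}
\begin{proof}
Let $Z$ be the set of zeros of $\Phi$ in $U$. Note that $Q>c\ge1$. For a power of two $M\ge Q$ and a coset $H=\zeta U_M\subset U$ let $\alpha(H)\le\alpha$ be the number of zeros of $A$, with multiplicity, in the disc $|z-\zeta|_2\le\rho_M$. By (\ref{eq:rho}) this disc only depends on $H$. It suffices to prove by induction on $M$ that
\begin{equation}\label{eq:ind}
 \#(Z\cap H)\le c+\lambda(c)+\alpha(H).
\end{equation}
If $M=Q$, then $z^n$ has a constant value $w$ on $H$, and the nonzero polynomial $wA-B$ has at most $c$ zeros. From now on let $M\ge2Q$.

1. Set $\delta\coloneqq\omega_M-1$ and substitute $z=\zeta(1+\delta T)$. In the rest of the proof all norms and reductions refer to the variable $T$. The disc of $H$ becomes $|T|_2\le1$. The set $H$ is the union of $H_0\coloneqq\zeta U_{M/2}$ and $H_1\coloneqq\zeta\omega_MU_{M/2}$. Since $\rho_{M/2}<\rho_M$, the variable $T$ has the residue $0$ on the disc of $H_0$ and the residue $1$ on the disc of $H_1$.

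The inner binomial coefficients of $(1+\delta T)^Q$ are even, and $|2\delta|_2<|2|_2\le|\delta^Q|_2$. Thus $(1+\delta T)^Q=1+\delta^QF_0$ with $\overline{F_0}=T^Q$. Raising this to the odd power $n/Q$ gives $(1+\delta T)^n=1+\delta^QF_1$, again with $\overline{F_1}=T^Q$. Define $E\coloneqq F_1/F_1(1)$, $w_0\coloneqq\zeta^n$ and $w_1\coloneqq(\zeta\omega_M)^n\ne w_0$. Then $\overline E=T^Q$ and $z^n=(1-E)w_0+Ew_1$, so
\[
 \Phi=(1-E)C_0+EC_1,\qquad C_i\coloneqq w_iA-B,\qquad C_1-C_0=(w_1-w_0)A.
\]
After multiplying $A$ and $B$ by a common constant we may assume that $\max\{\|C_0\|,\|C_1\|\}=1$. We arrive at
\begin{equation}\label{eq:red}
 \overline\Phi=(1-T)^Q\,\overline{C_0}+T^Q\,\overline{C_1},\qquad\deg\overline{C_i}\le c<Q.
\end{equation}

2. Suppose that $\overline{C_0}=0$. Then $\overline{C_1}\ne0$ is the reduction of a constant multiple of $A$. By Lemma \ref{lem:count}, exactly $\ord_1\overline{C_1}$ zeros of $A$ have the residue $1$. They lie in the disc of $H$, but not in the disc of $H_0$. Applying Lemma \ref{lem:count} to $\Phi$ as well, we find
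\[
 \#(Z\cap H_1)\le\ord_1\overline\Phi=\ord_1\overline{C_1}\le\alpha(H)-\alpha(H_0).
\]
Adding the induction hypothesis for $H_0$ yields (\ref{eq:ind}). If $\overline{C_1}=0$, we exchange the roles of $H_0$ and $H_1$.

3. Suppose that both reductions are nonzero. Their zeros have multiplicity less than $Q$. Hence, (\ref{eq:red}) implies that $\overline\Phi\ne0$ and
\[
 \#(Z\cap H)\le\ord_0\overline\Phi+\ord_1\overline\Phi=\ord_0\overline{C_0}+\ord_1\overline{C_1}.
\]
If $\overline{C_0}$ and $\overline{C_1}$ are linearly dependent, this sum is at most $c$. Otherwise their difference is the nonzero reduction of a constant multiple of $A$, so it has degree $\alpha(H)$ by Lemma \ref{lem:count}. Now (\ref{eq:ind}) follows from Lemma \ref{lem:abc}.
\end{proof}

The general case can be reduced to this lemma.

\begin{thm}\label{thm:two}
Let $A,B\in\CC[z]$ be linearly independent polynomials of degrees $a$ and $b$ with $A(0)B(0)\ne0$, and let $n\in\ZZ$. Then there is a power of two $q\le a+b$ such that
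\[
 \#\left\{\zeta\in U:\zeta^nA(\zeta)=B(\zeta)\right\}\le a+b+q\le2(a+b).
\]
If $a=b$ and $n+a$ is odd, one can choose $q<a+b$.
\end{thm}
\begin{proof}
The set $Z$ of solutions is finite, since $z^nA\ne B$. Adding a large power of two to $n$ preserves these solutions and the parity of $n$. We may therefore assume that $n>b$, and also that $\max\{\|A\|,\|B\|\}=1$. Then $\Phi\coloneqq z^nA-B$ has norm $1$, and (\ref{eq:rho}) and Lemma \ref{lem:count} give
\[
 \#Z\le\ord_1\overline\Phi.
\]
Note that $a+b\ge1$, and that $a=b$ implies $a\ge1$. If $\overline A=0$ or $\overline B=0$, we obtain $\#Z\le\max\{a,b\}$ and take $q=1$. So let both reductions be nonzero.

1. Suppose that $\overline B/\overline A$ has a zero or a pole in $\KK\setminus\{0\}$. We apply Lemma \ref{lem:abc} to $f=z^n\overline A$ and $g=\overline\Phi$, which are linearly independent because $n>b$. This yields
\[
 n+\ord_1\overline\Phi\le(n+a)+b+q.
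\]
Here, $1-g/f=\overline B/(z^n\overline A)$ is a $q$th power. Thus $q$ divides the order of the zero or pole in question, and $q\le\max\{a,b\}$. Both claims follow.

2. Otherwise $\overline A=z^ih$ and $\overline B=\gamma z^jh$ with $\gamma\in\KK\setminus\{0\}$ and $h(0)\ne0$. By Lemma \ref{lem:count}, $A$ has $\alpha\coloneqq\deg h$ zeros of absolute value $1$. Set
\[
 n'\coloneqq n+i-j>0,\qquad l\coloneqq\max\{i,j\},\qquad A_1\coloneqq z^{l-i}A,\qquad B_1\coloneqq z^{l-j}B.
\]
Then $z^{n'}A_1-B_1=z^{l-j}\Phi$. The polynomials $A_1$ and $B_1$ are linearly independent, since a dependence would force $i=j$. As $i+\alpha\le a$ and $j+\alpha\le b$, the larger one of their degrees is
\begin{equation}\label{eq:c}
 c=\max\{a,\ b,\ a+j-i,\ b+i-j\}\le a+b-\alpha.
\end{equation}
Let $Q$ be the largest power of two dividing $n'$. If $Q\le c$, we use that $\overline\Phi=z^jh\cdot(z^{n'}-\gamma)$. This gives $\#Z\le\alpha+Q\le a+b$, and we take $q=1$. If $Q>c$, Lemma \ref{lem:descent} and (\ref{eq:c}) show that
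\[
 \#Z\le c+\alpha+\lambda(c)\le a+b+q,\qquad q\coloneqq\lambda(c).
\]
Finally, assume in this last case that $a=b$ and $q=a+b$. Then $c=2a$, and (\ref{eq:c}) implies $n'=n\pm a$. Since $Q>c$, the number $n'$ is even. Hence $n+a$ is even, which proves the second claim.
\end{proof}

\begin{ex}\label{ex:two}
1. Let $D\le N/8$ be a power of two, $u\coloneqq z^D$ and $\gamma\coloneqq2\cos(2\pi D/N)\ge\sqrt2$. The polynomial
\begin{equation}\label{eq:extremal}
 u^3(u-\gamma)-(1-\gamma u)=(u^2-1)(u^2-\gamma u+1)
\end{equation}
satisfies the assumptions with $a=b=D$. It vanishes at $z=\omega_N^k$ for the $2D$ even indices $k\equiv0\bmod N/(2D)$ and for the $2D$ odd indices $k\equiv\pm1\bmod N/D$. Thus the bound $2(a+b)$ is attained.

2. The restriction to $U$ cannot be dropped. We use the Coxeter polynomials studied in \cite{GHM}. For $n=2,3,5$ the polynomial $z^n(z^3-z-1)+(z^3+z^2-1)$ equals $z^5-1$, $(z^2-1)(z^4+1)$ and $(z^2-1)(z^6-z^3+1)$. The exponent $n=347$ is congruent to $2,3,5$ modulo $5,8,18$, respectively. For this $n$ there are hence at least $16$ roots of unity among the zeros, while $2(a+b)=12$.
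\end{ex}

\subsection{Several Blocks}

The Fourier transform of a vector with $s$ equidistant nonzero entries can vanish on $s-1$ complete residue classes modulo $s$. We show that for $s$ blocks there always remains one class with few zeros.

\begin{thm}\label{thm:many}
Let $M$, $L$ and $s\ge2$ be powers of two. Suppose that $\vv\in\CC^M\setminus\{\mathbf0\}$ is supported in a union of at most $s$ cyclic intervals whose lengths add up to at most $L$. Then there is a residue class modulo $s$ that contains at most $(s-1)(L-1)$ indices $k\in\{0,\dots,M-1\}$ with $\widehat v_k=0$.
\end{thm}
\begin{proof}
If $M<sL$, some class has fewer than $L$ elements. So let $M\ge sL$, and write $\omega\coloneqq\omega_M$ and $\rho\coloneqq\rho_M$.

1. Fewer than $L$ indices occur in one of the intervals without being its first index. These indices miss some residue class modulo $L$. A cyclic shift of $\vv$ does not change the zeros of $\widehat\vv$, so we may assume that this is the class of $0$. Then each interval lies in one of the sets $\{jL,\dots,jL+L-1\}$. Hence, there are distinct multiples $n_1,\dots,n_s\in\{0,\dots,M-1\}$ of $L$ and polynomials $A_i$ of degree less than $L$, not all zero, with
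\[
 \sum_{l=0}^{M-1}v_lz^l=\sum_{i=1}^sz^{n_i}A_i(z).
\]
Let $u_i$, $n_i'$ and $G_j$ be as in Lemma \ref{lem:interp}, and define
\[
 P_r\coloneqq\sum_{i=1}^su_i^rA_i\quad(r\ge0),\qquad\beta\coloneqq\max_{0\le r<s}\|P_r\|_\rho.
\]
The $u_i$ are distinct, so $\beta>0$. The $P_r$ satisfy the linear recurrence with characteristic polynomial $\prod_i(T-u_i)$, whose coefficients have absolute value at most $1$. Therefore $\|P_r\|_\rho\le\beta$ for all $r\ge0$. Further, the substitutions $z\mapsto\omega^rz$, $r\in\ZZ$, do not increase $\|\cdot\|_\rho$, because $\|\omega^rz-1\|_\rho=\rho$. Being invertible, they preserve this norm.

2. Fix $r<s$ with $\|P_r\|_\rho=\beta$ and set
\[
 F(z)\coloneqq\sum_{i=1}^su_i^rz^{n_i'}A_i(\omega^rz)=\sum_{j=0}^{s-1}G_j(z)P_{r+j}(\omega^rz).
\]
The second representation shows that
\begin{equation}\label{eq:upper}
 \|F\|_{\rho^{s-1}}\le\beta.
\end{equation}
Since $L$ divides $M/s$, it divides every $n_i'$. By the first representation, $P_r(\omega^rz)$ is thus the remainder of $F$ modulo $z^L-1$. In the variable $T=(z-1)/(\omega-1)^s$, all zeros of $z^L-1$ satisfy $|T|_2\le1$ by (\ref{eq:rho}). Up to a constant factor we therefore divide by a monic polynomial of norm $1$, and the norm of the remainder cannot exceed that of $F$. Using $\deg P_r\le L-1$, we obtain
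\begin{equation}\label{eq:lower}
 \|F\|_{\rho^s}\ge\|P_r(\omega^rz)\|_{\rho^s}\ge\rho^{(s-1)(L-1)}\beta.
\end{equation}

3. For $k\equiv r\bmod s$ we have $\omega^{k-r}\in U_{M/s}$ and $\widehat v_k=F(\omega^{k-r})$. If $K$ of these entries vanish, then $F$ has $K$ distinct factors $z-\eta$ with $|\eta-1|_2\le\rho^s$. Each of them satisfies $\|z-\eta\|_R=R$ for $R\ge\rho^s$. The norms are multiplicative and nondecreasing in $R$, so
\[
 \|F\|_{\rho^s}\le\rho^K\|F\|_{\rho^{s-1}}.
\]
As $\rho<1$, comparing this with (\ref{eq:upper}) and (\ref{eq:lower}) yields $K\le(s-1)(L-1)$.
\end{proof}

\section{Zeros and Sampling Sets of the DFT and the DCT}\label{sec:sampling}

We now apply the results of Section \ref{sec:zeros}, first to the DFT and then to the DCT.

\subsection{Sampling Sets of the DFT}

\begin{thm}\label{thm:dft}
Let $N$ be a power of two and $2\le m\le N/2$. Let $\Lambda\subset\{0,\dots,N-1\}$ satisfy $\#\Lambda\ge2m-1+2\lambda(m-1)$, which holds in particular if $\#\Lambda\ge4m-3$. Then $\Lambda$ is a sampling set of the DFT for the vectors in $\CC^N$ with one-block support of length at most $m$ if and only if it contains at least $m$ even and at least $m$ odd indices.
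\end{thm}
\begin{proof}
1. Suppose that the parity condition holds and that the transforms of $\x$ and $\x'$ agree on $\Lambda$. The DFT of a nonzero vector of the class has at most $m-1$ zeros, so we may assume that both vectors are nonzero. Then
\[
 \zeta^{\mu-\mu'}A(\zeta)=B(\zeta)\qquad\forall\,\zeta=\omega_N^k,\ k\in\Lambda,
\]
where the coefficients of $A$ and $B$ are the two blocks and $\mu,\mu'$ are their first indices. Since $\#\Lambda>2m-2+\lambda(2m-2)$, Theorem \ref{thm:two} implies that $B=\gamma A$ for a constant $\gamma$. There are an even $k\in\Lambda$ and an odd $k'\in\Lambda$ with $A(\omega_N^k)A(\omega_N^{k'})\ne0$. It follows that $\omega_N^{k(\mu-\mu')}=\gamma=\omega_N^{k'(\mu-\mu')}$. As $k-k'$ is odd, we conclude that $\mu=\mu'$ and $\gamma=1$.

2. If $\Lambda$ contains fewer than $m$ odd indices, there is a vector $\x\ne\mathbf0$ supported in $\{0,\dots,m-1\}$ whose DFT vanishes at all of them. Its cyclic shift by $N/2$ is a different vector with the same samples on $\Lambda$. For even indices we use the negative of the shifted vector.
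\end{proof}

If $m-1=D\le N/8$ is a power of two, the number $4m-3$ cannot be lowered. By Example \ref{ex:two}, the transforms of the two blocks in (\ref{eq:extremal}) agree at $2m-2$ even and $2m-2$ odd indices.

\subsection{The Number of Vanishing DCT Coefficients}

\begin{thm}\label{thm:dct}
Let $N$ be a power of two and let $\x\in\RR^N$ have a one-block support of length $m\ge2$. Assume that its block is neither symmetric nor antisymmetric. Then at most $m-2+\lambda(m-2)$ entries of $\cxx$ vanish. For $m\ge3$ this number is at most $2m-4$.
\end{thm}
\begin{proof}
Let $K$ be the number of vanishing entries and $D\coloneqq\lambda(m-2)$. It suffices to show that
\begin{equation}\label{eq:goal}
 2K\le2m-3+2D.
\end{equation}
We count the zeros of $Y$ in $U_{2N}$ and use Lemma \ref{lem:zeros}.

1. Let $\mu<\nu$ and $\cx_0=0$. Then $P(1)=P^*(1)=0$ in (\ref{eq:PP}), and $m\ge3$ because the block is not antisymmetric. We divide (\ref{eq:PP}) by $z-1$ and apply Theorem \ref{thm:two} with $a=b=m-2$. This yields $2K\le1+(2m-4)+2D$.

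2. Let $\mu<\nu$ and $\cx_0\ne0$. We apply Theorem \ref{thm:two} directly to (\ref{eq:PP}), with $a=b=m-1$ and $n=\mu+\nu+1$. Since $n+a=2\nu+1$ is odd, we can choose $q<2(m-1)$, and hence $q\le2D$. Thus $2K+1\le2m-2+2D$.

3. Let $\mu>\nu$, so that the support wraps around the boundary. On $U_{2N}$ we have
\[
 Y(z)=z^\mu A(z)+z^{-\nu-1}B(z),
\]
where $A$ has the coefficients $(x_\mu,\dots,x_{N-1},x_{N-1},\dots,x_\mu)$ and $B$ has the coefficients $(x_\nu,\dots,x_0,x_0,\dots,x_\nu)$. Both polynomials vanish at $-1$, and their degrees add up to $2m-2$. If they are linearly independent, we divide by $z+1$ and apply Theorem \ref{thm:two} with $a+b=2m-4$. Again, $2K\le1+(2m-4)+2D$.

If $A=\gamma B$, then $N-\mu=\nu+1=m/2$, and $\gamma\ne\pm1$ by the assumption on the block. In this case $Y(z)=z^{-\nu-1}B(z)(1+\gamma z^N)$ on $U_{2N}$, where the last factor does not vanish. Hence $2K\le m-1$, and (\ref{eq:goal}) holds as well.
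\end{proof}

\begin{ex}\label{ex:dct}
Let $D\le N/4$ be a power of two, and let $c$ be a positive multiple of $D$ with $c+D<N$. Set $\sigma_0\coloneqq\sin(c\pi/N)$, $\sigma_1\coloneqq\sin((c+D)\pi/N)$ and
\[
 \x\coloneqq\sigma_1(\e_{c-1}-\e_c)-\sigma_0(\e_{c+D-1}-\e_{c+D}).
\]
This vector has a one-block support of length $m=D+2$. Since $2c+D$ is an odd multiple of $D$, it differs from $N$. The positive numbers $\sigma_0$ and $\sigma_1$ are therefore different, and the block is neither symmetric nor antisymmetric. We have
\[
 f_\x(\theta)=2\sin(\theta/2)\big(\sigma_1\sin(c\theta)-\sigma_0\sin((c+D)\theta)\big).
\]
Hence, $\cx_k=0$ for the $D$ even indices $k\equiv0\bmod N/D$ and for the $D$ odd indices $k\equiv\pm1\bmod2N/D$ in $\{0,\dots,N-1\}$. These are $2m-4$ zeros, so the bound of Theorem \ref{thm:dct} is attained. We do not claim that it is attained if $m-2$ is not a power of two.
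\end{ex}

\subsection{Sampling Sets of the DCT for Known Support}

\begin{thm}\label{thm:known}
Let $N$ be a power of two, and let $S=\{\mu,\dots,\nu\}$ with $0\le\mu<\nu<N$ have length $m\ge3$. Let $\Lambda\subset\{0,\dots,N-1\}$ satisfy $\#\Lambda\ge m-1+\lambda(m-2)$, which holds in particular if $\#\Lambda\ge2m-3$. Then $\Lambda$ is a sampling set of the DCT-II for the vectors supported in $S$ if and only if, for every $c\in\{\mu+1,\dots,\nu\}$, each of the sequences
\begin{equation}\label{eq:seq}
 \big(\cos(ck\pi/N)\big)_{k\in\Lambda}\qquad\text{and}\qquad\big(\sin(ck\pi/N)\big)_{k\in\Lambda}
\end{equation}
has at least $h_c\coloneqq\min\{c-\mu,\nu+1-c\}$ nonzero entries. This condition is satisfied if $\Lambda$ contains at least $\lfloor m/2\rfloor$ even and at least $\lfloor m/2\rfloor$ odd indices.
\end{thm}
\begin{proof}
Necessity follows from Lemma \ref{lem:sym}. Conversely, let $\x\ne\mathbf0$ be supported in $S$, and let $\cxx$ vanish on $\Lambda$. Denote the smallest subinterval of $S$ containing the support by $\{\mu',\dots,\nu'\}$ and its length by $m'$. By Theorem \ref{thm:dct} the block is symmetric or antisymmetric, and for $m'=1$ this is trivial. Thus (\ref{eq:PP}) equals $P(z)(z^{\mu'+\nu'+1}\pm1)$.

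If $m'$ is odd, the exponent is odd, and the second factor has only one zero in $U_{2N}$. Lemma \ref{lem:zeros} then gives $2\#\Lambda\le m'$, which is impossible. So $m'$ is even, and Lemma \ref{lem:sym} shows that the condition fails for $c=(\mu'+\nu'+1)/2$.

If one of the sequences (\ref{eq:seq}) vanishes at $k$ and $k'$, then $N$ divides $c(k-k')$. Since $0<c<N$, the difference $k-k'$ is even. Each sequence is therefore nonzero at all even or at all odd indices of $\Lambda$. The last claim follows from $h_c\le\lfloor m/2\rfloor$.
\end{proof}

For the block lengths of Example \ref{ex:dct}, the number $2m-3$ cannot be lowered, because the zeros found there consist of $m-2$ even and $m-2$ odd indices. For the DCT of type IV no side condition remains.

\begin{cor}
Let $N$ be a power of two and $m\ge3$. Any $2m-3$ rows and any $m$ consecutive columns of the matrix $\big(\cos\frac{(2k+1)(2l+1)\pi}{4N}\big)_{k,l=0}^{N-1}$ form a submatrix of rank $m$.
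\end{cor}
\begin{proof}
Up to a constant factor, this matrix consists of the oddly indexed rows and the first $N$ columns of the DCT-II matrix of size $2N$. For odd $k$ and $0<c<N$ neither $\cos(ck\pi/(2N))$ nor $\sin(ck\pi/(2N))$ vanishes, so Theorem \ref{thm:known} applies.
\end{proof}

\subsection{Sampling Sets of the DCT for Unknown Support}

For $\Lambda\subset\{0,\dots,N-1\}$ let $K_{\mathrm{odd}}$, $K_2$ and $K_0$ be the numbers of its elements that are odd, congruent to $2$ modulo $4$, and divisible by $4$, respectively.

\begin{thm}\label{thm:unknown}
Let $N\ge4$ be a power of two, $1\le m\le N/2$ and $\widetilde m\coloneqq2^{\lceil\log_2m\rceil}$. Consider the class of all vectors in $\RR^N$ with one-block support of length at most $m$.
\begin{enumerate}
\item[\upshape i)] Every set $\Lambda$ with $K_{\mathrm{odd}}\ge12\widetilde m$, $K_2\ge6\widetilde m$ and $K_0\ge6\widetilde m$ is a sampling set of the DCT-II for this class.
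\item[\upshape ii)] Every sampling set of the DCT-II for this class satisfies $K_{\mathrm{odd}}\ge m$, $K_2\ge\lfloor m/2\rfloor$ and $K_0\ge\lfloor m/2\rfloor$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Suppose that the transforms of $\x$ and $\x'$ agree on $\Lambda$, and let $\y$ and $\y'$ be the reflected vectors. Each of them is supported in two cyclic intervals of total length at most $2m$, whether or not the original support wraps around the boundary. Thus $\vv\coloneqq\y-\y'$ is supported in four cyclic intervals of total length at most $L\coloneqq4\widetilde m$.

By Lemma \ref{lem:zeros}, applied to $\x-\x'$, the vector $\widehat\vv$ vanishes at $N$, and at $k$ and $(2N-k)\bmod2N$ for all $k\in\Lambda$. An odd $k$ contributes one zero to each of the two odd classes modulo $4$. An even $k$ contributes two zeros to its own class, where we pair $k=0$ with $N$. Hence, every class modulo $4$ contains at least $12\widetilde m>3(L-1)$ zeros. Theorem \ref{thm:many} with $M=2N$ and $s=4$ yields $\vv=\mathbf0$, i.e., $\x=\x'$.

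2. If $K_{\mathrm{odd}}<m$, there is a vector $\x\ne\mathbf0$ supported in $\{0,\dots,m-1\}$ whose DCT-II vanishes at the odd indices of $\Lambda$. Then $\x$ and $\J_N\x$ have the same samples on $\Lambda$.

Now let $K_0<h$ or $K_2<h$, where $h\coloneqq\lfloor m/2\rfloor$. For even $k$ we have $\cos(k\pi/4)\ne0$ only if $k\equiv0\bmod4$, and $\sin(k\pi/4)\ne0$ only if $k\equiv2\bmod4$. Lemma \ref{lem:sym} with $c=N/4$ therefore provides a vector $\x\ne\mathbf0$ of the class whose DCT-II vanishes at the even indices of $\Lambda$. Then $\x$ and $-\J_N\x$ have the same samples on $\Lambda$.

In both cases $\x$ is supported in $\{0,\dots,N/2-1\}$, so the two vectors are different and $\Lambda$ is not a sampling set.
\end{proof}

The constants in i) and ii) do not match, and their optimal values remain open.

\end{document}
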